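# Sharp Thresholds for Finding Approximately Locally Optimal Solutions in Bilevel Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Prokopyev and Ralphs proved that it is NP-hard to find a point near an exact local optimum of a bilevel linear optimization problem (BLP). We extend their theorem to approximate local optima and determine the best possible constants. A leader's solution is called γ-locally optimal if no feasible direction improves the leader's objective at a rate greater than γ. Suppose that the leader's feasible set contains the origin and lies in the Euclidean unit ball, and that the leader's objective, as a function of the leader's decision, is 1-Lipschitz. We show that, for every constant $\varepsilon\in(0,1)$, finding a leader's solution within distance $1-\varepsilon$ of a $(1-\varepsilon)$-locally optimal one is strongly NP-hard when the number of variables is part of the input. If either occurrence of $1-\varepsilon$ is replaced by 1, then the origin is always a correct answer. The proof combines list decoding, carried out by the follower, with a construction on a binary tree that keeps the rate of ascent close to the Lipschitz constant.

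## 1 Introduction

We study bilevel linear optimization problems (BLPs) written as

$$
\begin{aligned}
\max_{x}\quad & a^\top x+d_1^\top y\\
\text{s.t.}\quad & x\in\mathcal X:=\{x\in\mathbb R^{n_1}_+\mid A_1x\le b_1\},\\
& y\in\mathcal R(x):=\operatorname*{argmax}_{\hat y}\{d_2^\top\hat y\mid A_2x+B\hat y\le b_2,\ \hat y\in\mathbb R^{n_2}_+\},
\end{aligned}
\tag{BLP}
$$

with rational data. The *leader* selects $x$, and the *follower* answers with an element of the *rational reaction set* $\mathcal R(x)$. We work under the same two assumptions as Prokopyev and Ralphs [2025].

**Assumption 1 (A1).** *The set $\mathcal X$ is a non-empty polytope.*

**Assumption 2 (A2).** *For each $x\in\mathcal X$, the follower's constraints define a non-empty polytope.*

In the optimistic version of the problem, the value of a decision $x$ to the leader is
$$z(x):=a^\top x+\max_{y\in\mathcal R(x)}d_1^\top y .$$
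The pessimistic version has a minimum in place of the maximum. In our reductions $\mathcal R(x)$ consists of one point, so the results cover both versions.

**Computational complexity.** Solving (BLP) globally is strongly NP-hard [Jeroslow, 1985, Hansen et al., 1992], and the decision version belongs to NP [Buchheim, 2023]. Buchheim and Duer [2026] study its parameterized complexity. As for local optimality, Vicente et al. [1994] show that testing a given point is NP-hard, while Sugishita and Carvalho [2025] find a local optimum in polynomial time when the leader has a single variable. Our starting point is the theorem of Prokopyev and Ralphs [2025], which builds on the corresponding result of Ahmadi and Zhang [2022] for quadratic optimization. It states that, for any constant $c>0$, finding a leader's solution within distance $c^{\Theta(n_1+n_2)}$ of a local optimum is NP-hard.

That theorem leaves two questions open. First, its exponential radius is obtained by enlarging $\mathcal X$, and it does not determine the accuracy that can be reached relative to the size of $\mathcal X$. Second, it concerns exact local optima, whereas a numerical method stops once the rate of improvement falls below a tolerance. The reduction does not exclude such a method. Its objective has an exponentially large penalty coefficient, yet it never increases from the origin at a rate greater than one.

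Related questions have been studied in nonsmooth optimization. Zhang et al. [2020] efficiently compute approximately stationary points, in the weak sense of Goldstein, of Lipschitz functions. Kornowski and Shamir [2022] prove an exponential oracle lower bound for getting near an approximately Clarke stationary point, when the distance and the tolerance are sufficiently small constants. Their hard functions conceal an improving direction in a space of high dimension, an idea that we also use. Their model and solution concept differ from ours, and neither result implies the other. Tian and So [2025] prove hardness of *testing* approximate stationarity for explicitly given piecewise affine functions.

**Approximate local optimality (for the leader).** Let $\mathcal B(\hat x,\delta)$ be the closed Euclidean ball with center $\hat x$ and radius $\delta$. For $\gamma\ge0$, we call $\hat x\in\mathcal X$ *$\gamma$-locally optimal* if there is $\delta>0$ such that

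$$
z(x)\le z(\hat x)+\gamma\|x-\hat x\|\qquad\text{for all }x\in\mathcal X\cap\mathcal B(\hat x,\delta).
\tag{1}
$$

The case $\gamma=0$ is ordinary local optimality. The condition becomes weaker as $\gamma$ grows, and every point satisfies it once $\gamma$ reaches the Lipschitz constant of $z$.

For example, let the leader maximize $-\frac12x+\frac32y$ over $x\in[0,1]$, and let the follower minimize $y\in[0,1]$ subject to $y\ge x-\frac12$. Then $z$ has slope $-\frac12$ on $[0,\frac12]$ and slope $1$ on $[\frac12,1]$. The set of $\gamma$-locally optimal solutions is $\{0,1\}$ for $\gamma<\frac12$. It is $[0,\frac12)\cup\{1\}$ for $\frac12\le\gamma<1$, and $[0,1]$ for $\gamma\ge1$.

**Contribution and outline.** We call an instance of (BLP) *normalized* if it satisfies **A1** and **A2**, $0\in\mathcal X\subseteq\mathcal B(0,1)$, and $z$ is 1-Lipschitz on $\mathcal X$. Our main result is the following.

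**Theorem 1.** *Let $\varepsilon\in(0,1)$ be a constant. On normalized instances of (BLP), it is strongly NP-hard to find $x\in\mathcal X$ such that $x\in\mathcal B(\hat x,1-\varepsilon)$ for some $(1-\varepsilon)$-locally optimal $\hat x\in\mathcal X$. This holds even if $\mathcal X$ is a box intersected with one budget constraint, $\mathcal R(x)$ is always a singleton, and all entries of $a,d_1,d_2,A_2,B,b_2$ lie in $\{0,\pm1,\pm2\}$.*

The reduction decides satisfiability from a rational answer for a single instance. That instance is normalized whether or not the formula is satisfiable.

Theorem 1 contains the theorem of Prokopyev and Ralphs. To see this, take $\varepsilon=\frac12$ and substitute $x/M$ for $x$, where $M$ is an integer of polynomial encoding length that is at least twice the desired radius. This preserves local optimality and the number of variables, and every local optimum of the original instance is $\frac12$-locally optimal.

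Because the distance and the tolerance reach their limits simultaneously, we also obtain a complete classification.

**Corollary 1.** *Fix constants $L,R,\Delta>0$ and $\gamma,r\ge0$. Consider the instances satisfying **A1** and **A2** that are given together with a point $x_0\in\mathcal X$ such that $z$ is $L$-Lipschitz on $\mathcal X$, $\mathcal X\subseteq\mathcal B(x_0,R)$, and $\max_{\mathcal X}z-z(x_0)\le\Delta$. The task is to find a point of $\mathcal X$ within distance $r$ of a $\gamma$-locally optimal solution.*

*(i) If $\gamma\ge L$, or $r\ge R$, or $\gamma r\ge\Delta$, then $x_0$ is a correct answer.*

*(ii) In all other cases, the task is NP-hard.*

Thus, unless P = NP, a guarantee of this form can be met in polynomial time only if it is met by returning the starting point.

Section 2 recalls a list decoding theorem and shows how the follower can evaluate piecewise linear functions. Section 3 proves Theorem 1 and Corollary 1. Section 4 discusses their scope.

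**Additional notation.** We write $[k]:=\{1,\dots,k\}$, $e$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. The one-sided derivative of $f$ at $x$ in direction $u$ is $f'(x;u)$. Piecewise linear functions are continuous and have finitely many pieces. A maximum over the empty set is $-\infty$.

## 2 Preliminaries and related observations

### 2.1 Guruswami-Sudan list decoding

The *graph* of a polynomial $P$ over the finite field $\mathbb F_q$ is the set $\{(\xi,P(\xi))\mid\xi\in\mathbb F_q\}$. We use the following result, which sharpens that of Sudan [1997]. For a deterministic implementation of its root-finding step, see Roth and Ruckenstein [2000].

**Theorem 2** (Guruswami and Sudan [1999])**.** *Let $\nu,m,t$ be positive integers with $t>\sqrt{\nu m}$. Let $Y\subseteq\mathbb F_q^2$ consist of at most $m$ points, whose first coordinates need not be distinct. All polynomials of degree at most $\nu$ whose graphs contain at least $t$ points of $Y$ can be listed deterministically in time polynomial in $q$, $\nu$ and $m$.*

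The idea of encoding NP witnesses by a list decodable code, so that even a rough approximation of a witness is hard to find, appears in Kumar and Sivakumar [1999].

### 2.2 BLP reformulation of piecewise linear circuits

A *circuit* with input $x\in\mathbb R^n$ is a sequence of assignments

$$
y_t^*:=\max\{0,\ \ell_t(x,y_1^*,\dots,y_{t-1}^*)\},\qquad t\in[k],
\tag{2}
$$

where each $\ell_t$ is a rational affine function. Its output is $y^*_{k-1}-y^*_k$, and its size is its encoding length. Any value $s$ can be stored as $\max\{0,s\}-\max\{0,-s\}$, and $\max\{s,s'\}=s+\max\{0,s'-s\}$. Hence any straight-line program made of rational affine maps, maxima and minima can be converted into a circuit in polynomial time.

The next lemma uses geometrically decreasing follower's costs, together with auxiliary variables that remove large coefficients. Both devices are also used by Sugishita and Carvalho [2025].

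**Lemma 1.** *Given a circuit and a non-empty polytope $\mathcal X\subseteq[0,1]^n$, one can construct in polynomial time a BLP with leader's feasible set $\mathcal X$ that satisfies **A2** and has the following properties. For each $x\in\mathcal X$, the set $\mathcal R(x)$ is a singleton and $z(x)$ is the output of the circuit. All entries of $a,d_1,d_2,A_2,B,b_2$ lie in $\{0,\pm1,\pm2\}$.*

*Proof.* Let the integer $\Gamma\ge1$ bound the absolute values of all coefficients and constant terms in (2). Set $U:=(n+1)(\Gamma+1)^k$ and $\omega_t:=(2\Gamma+1)^{k-t}$. The leader maximizes $y_{k-1}-y_k$, and the follower solves

$$
\min\Big\{\sum_{t=1}^k\omega_ty_t\ \Big|\ y_t\ge\ell_t(x,y_1,\dots,y_{t-1}),\ \ 0\le y_t\le U,\ \ t\in[k]\Big\}.
$$

The quantity $1+e^\top x+\sum_{s\le t}y_s^*$ starts at a value of at most $n+1$ and grows by a factor of at most $\Gamma+1$ in each step. Therefore $y^*_t\le U$ for all $t$, and $y^*$ is feasible.

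Let $y$ be any feasible point, and put $\delta:=y-y^*$. From $y_t\ge\max\{0,\ell_t(x,y_1,\dots,y_{t-1})\}$ we get $\delta_t\ge-\Gamma\sum_{s<t}|\delta_s|$. For either sign of $\delta_t$, this implies $\delta_t\ge|\delta_t|-2\Gamma\sum_{s<t}|\delta_s|$. Consequently,

$$
\sum_t\omega_t\delta_t\ \ge\ \sum_s|\delta_s|\Big(\omega_s-2\Gamma\sum_{t>s}\omega_t\Big)=\sum_s|\delta_s|,
$$

so $y^*$ is the follower's only optimal solution.

It remains to reduce the coefficients. After clearing denominators in the constraints, the follower's data are integers with at most $\kappa$ bits, where $\kappa$ is polynomially bounded. For each variable $\xi$ of either player, and also for the constant $\xi=1$, add follower's variables $\xi_0,\dots,\xi_\kappa$ with the constraints $\xi_0=\xi$ and $\xi_{j+1}=2\xi_j$. These variables are non-negative and are determined by $(x,y)$. Using binary expansions, replace every integer multiple of $\xi$ in the follower's original constraints and objective by a signed sum of the $\xi_j$. The resulting instance is equivalent and has the required entries. □

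### 2.3 Piecewise linear substitutes for the Euclidean norm

We need circuits that approximate $\|x\|$ and $\|x\|^2$. As in Ben-Tal and Nemirovski [2001], the norm is built from planar approximations.

**Lemma 2.** *Let $n$ and $1/\eta$ be positive integers. In time polynomial in $n/\eta$, one can construct circuits for functions $N,\Pi:\mathbb R^n\to\mathbb R$ with the following properties.*

*(i) $N$ is positively homogeneous, subadditive, 1-Lipschitz and non-decreasing in each coordinate. For $x\ge0$, we have $(1-\eta)\|x\|\le N(x)\le\|x\|$.*

*(ii) For $x\in[0,1]^n$ and each direction $u$ that is feasible for $[0,1]^n$ at $x$,*
$$0\le\Pi(x)-\|x\|^2\le\eta,\qquad |\Pi'(x;u)-2x^\top u|\le\eta\|u\|.$$

*Proof.* Let $k:=n/\eta$. Consider the rational unit vectors $(1-s^2,2s)/(1+s^2)$ for $s\in\{0,\frac1k,\dots,1\}$. Every non-zero vector in $\mathbb R^2_+$ makes an angle of at most $1/k$ with one of them. The maximum $\psi$ of the corresponding linear forms is therefore at least $1-1/k$ times the norm on $\mathbb R^2_+$.

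Set $N_1:=x_1$, $N_i:=\psi(N_{i-1},x_i)$ and $N:=N_n$. By induction, $N$ is a maximum of linear forms whose coefficient vectors are non-negative and have norm one. Also by induction, $N(x)\ge(1-1/k)^n\|x\|\ge(1-\eta)\|x\|$ for $x\ge0$. This proves (i).

Let $\pi$ interpolate $s^2$ linearly between consecutive multiples of $1/k$ in $[0,1]$. It is a maximum of $k$ affine functions, and $0\le\pi(s)-s^2\le1/(4k^2)$ on $[0,1]$. Its one-sided slopes at $s$ differ from $2s$ by at most $1/k$. Thus $\Pi(x):=\sum_i\pi(x_i)$ satisfies (ii). □

## 3 Proof of the main result

We reduce from satisfiability. Let $\Phi$ be a Boolean formula with $\nu\ge1$ variables. Fix an integer $p\ge140/\varepsilon^3$ and define the constants

$$
\eta:=1/p,\qquad K:=p^2 .
$$

Let $q$ be the least power of 4 with $q\ge2^{18}\nu/\eta^6$. Then $q=O(\nu)$, the number $\sqrt q$ is an integer, and $\mathbb F_q$ can be constructed in polynomial time.

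Take a complete binary tree whose leaves are the words $\sigma\in\{0,1\}^{K-1}$. Each leaf has its own $q^2$ leader's variables, indexed by $\mathbb F_q^2$. Thus $n:=n_1=2^{K-1}q^2$. Let $N$ and $\Pi$ be as in Lemma 2, and set

$$
\mathcal X:=\{x\in\mathbb R^n_+\mid \sqrt q\,x\le e,\ \ e^\top x\le\sqrt q\}.
\tag{3}
$$

Since $\|x\|^2\le(\max_ix_i)\,e^\top x$ for $x\ge0$, we have $0\in\mathcal X\subseteq\mathcal B(0,1)$.

An assignment $\alpha\in\{0,1\}^\nu$ defines the polynomial $P_\alpha(\xi):=\sum_i\alpha_i\xi^{i-1}$ over $\mathbb F_q$. Let $v_{\sigma,\alpha}\in\mathbb R^n$ equal $1/\sqrt q$ on those coordinates of leaf $\sigma$ that belong to the graph of $P_\alpha$, and zero elsewhere. It is a unit vector in $\mathcal X$. Put

$$
S_\sigma:=\{v_{\sigma,\alpha}\mid\alpha\text{ satisfies }\Phi\},\qquad S:=\bigcup_\sigma S_\sigma .
$$

Each leaf $\sigma$ partitions the coordinates into $K$ *parts*. For $t<K$, part $t$ consists of the coordinates of all leaves that first differ from $\sigma$ in position $t$. Part $K$ consists of the coordinates of $\sigma$ itself. We write $x^{\sigma,t}$ for the vector that agrees with $x$ on part $t$ and is zero elsewhere, so that $x=\sum_{t=1}^Kx^{\sigma,t}$.

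Before turning to the proof, we explain the purpose of the tree. A simpler plan would make the objective increase at rate $\gamma$ from the origin along each $v\in S$, and decrease at rate $\gamma$ along directions orthogonal to $S$. Such a function has Lipschitz constant at least $\sqrt2\gamma$, so this plan cannot go beyond $\gamma=1/\sqrt2$. In our construction, the ascent is instead shared among $K$ orthogonal parts, each of which contributes at a rate of about $\eta$. As parts vanish, a direction in $S$ takes over their share.

The proof has three steps.

(i) We show that a small circuit can evaluate $\max_{v\in S_\sigma}v^\top x$ exactly whenever this value is not too small; see Proposition 1.

(ii) We use these circuits to build a homogeneous function with Lipschitz constant close to one. If $\Phi$ is satisfiable, it has an ascent direction of rate close to one at every $x\ge0$; see Proposition 2.

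(iii) We turn this function into a 1-Lipschitz objective on $\mathcal X$. If $\Phi$ is satisfiable, all its $(1-\varepsilon)$-locally optimal solutions are close to $S$; see Propositions 3 and 4.

For the first step, define

$$
H_\sigma(x):=\max\Big\{\eta N(x^{\sigma,K}),\ \max_{v\in S_\sigma}v^\top x\Big\}.
\tag{4}
$$

This function depends only on $x^{\sigma,K}$. It is piecewise linear, positively homogeneous and 1-Lipschitz, and it is non-negative on $\mathbb R^n_+$.

A continuous circuit cannot round its input exactly. We handle this by trying several thresholds, in the spirit of the sampling devices of Daskalakis et al. [2009] and Fearnley et al. [2023]. A penalty term removes the effect of the thresholds at which rounding fails.

**Proposition 1.** *For each leaf $\sigma$, a circuit that agrees with $H_\sigma$ on $\mathbb R^n_+$ can be constructed in time polynomial in the size of $\Phi$.*

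*Proof.* Set $m:=64q/\eta^2$ and $t_0:=\lceil\eta^2q/16\rceil$. The choice of $q$ gives $\sqrt{\nu m}\le\eta^2q/64<t_0$.

Consider the following procedure, whose input is a set $Y\subseteq\mathbb F_q^2$. If $|Y|>m$, it lists nothing. Otherwise, it applies Theorem 2 with agreement $t_0$, keeps the polynomials of the form $P_\alpha$ with $\alpha$ satisfying $\Phi$, and lists their graphs. The list is padded with empty sets to a fixed positive polynomial length.

The procedure runs in polynomial time. We can therefore construct in polynomial time a Boolean circuit $\mathcal C$, with AND, OR and NOT gates, that performs it on incidence vectors. On *every* Boolean input, each set listed by $\mathcal C$ is empty or is the support of an element of $S_\sigma$.

Let $x\ge0$, let $i$ range over the coordinates of leaf $\sigma$, and put $h:=N(x^{\sigma,K})$. By Lemma 2, $x_i\le\|x^{\sigma,K}\|\le2h$. For $j=0,\dots,q^2$, define

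$$
\theta:=\frac{\eta}{4\sqrt q\,(q^2+1)},\qquad \tau_j:=\frac{\eta}{4\sqrt q}+j\theta\ \in\Big[\frac\eta{4\sqrt q},\frac\eta{2\sqrt q}\Big],
$$

$$
s_{ij}:=\min\Big\{h,\ \max\Big\{0,\frac{x_i-\tau_jh}{\theta}\Big\}\Big\},\qquad
\mu_j:=\max_i\min\{s_{ij},\,h-s_{ij}\}.
$$

For each $j$, evaluate $\mathcal C$ on $(s_{ij})_i$, with false and true represented by $0$ and $h$. The gates AND, OR and NOT are replaced by $\min$, $\max$ and $s\mapsto h-s$. Denote the outputs that describe the $l$th listed set by $(o_{ijl})_i$, and put

$$
E_{jl}:=\frac1{\sqrt q}\sum_i\big(\min\{x_i,2o_{ijl}\}-2\mu_j\big).
$$

All these quantities are computed by a circuit of polynomial size. It suffices to prove that

$$
H_\sigma(x)=\max\Big\{\eta h,\ \max_{j,l}E_{jl}\Big\}.
\tag{5}
$$

If $h=0$, both sides vanish. Assume that $h>0$.

Rounding each $s_{ij}$ to the nearer of $0$ and $h$ changes it by at most $\mu_j$. The three gate operations are non-expansive in the maximum norm. Hence $(o_{ijl})_i$ is within $\mu_j$, in that norm, of $h$ times the incidence vector of a set $Z$ listed by $\mathcal C$ on a Boolean input. Since $x_i\le2h$, we obtain

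$$
E_{jl}\le\frac1{\sqrt q}\sum_{i\in Z}x_i,\qquad\text{with equality if }\mu_j=0 .
\tag{6}
$$

The right-hand side of (6) is zero or equals $v^\top x$ for some $v\in S_\sigma$. This proves "$\ge$" in (5).

For the converse, suppose that $v\in S_\sigma$ satisfies $v^\top x>\eta h$. The $q^2+1$ open intervals $(\tau_jh,(\tau_j+\theta)h)$ are disjoint, so one of them contains no $x_i$. For this $j$ we have $\mu_j=0$, and the input of $\mathcal C$ represents the set $Y=\{i\mid x_i>\tau_jh\}$. Its size satisfies

$$
|Y|\le\frac{\|x^{\sigma,K}\|^2}{\tau_j^2h^2}\le m .
$$

Let $t$ be the number of points of $Y$ in the support of $v$. Bounding the coordinates outside $Y$ by $\tau_jh$, and applying the Cauchy-Schwarz inequality inside $Y$, gives

$$
\eta h<v^\top x\le\sqrt q\,\tau_jh+\|x^{\sigma,K}\|\sqrt{t/q}\le\tfrac12\eta h+2h\sqrt{t/q}.
$$

Thus $t\ge t_0$, and $\mathcal C$ lists the support of $v$. By (6), $E_{jl}=v^\top x$ for some $l$. This proves (5). □

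We now turn to the second step. For $j=0,\dots,K$, let $\beta_j:=\eta\lfloor\sqrt{K-j}\rfloor$. These numbers are non-increasing, with $\beta_0=1$ and $\beta_K=0$. Since $s^2-\lfloor s\rfloor^2\le2s$ for $s\ge0$,

$$
1-2\eta\le j\eta^2+\beta_j^2\le1 .
\tag{7}
$$

For each leaf $\sigma$ and each $J\subseteq[K-1]$, define

$$
\begin{aligned}
V_\sigma(x)&:=-\eta\sum_{t=1}^KN(x^{\sigma,t}),\\
T_{\sigma,J}(x)&:=-\eta\sum_{t\in J}N(x^{\sigma,t})-6\eta N\Big(\sum_{t\in[K]\setminus J}x^{\sigma,t}\Big)+\beta_{|J|}H_\sigma(x).
\end{aligned}
$$

Let $G$ be the maximum of all the functions $V_\sigma$ and $T_{\sigma,J}$. Their number depends only on $\varepsilon$. We call one of them *active* at $x$ if its value there is $G(x)$.

**Lemma 3.** *The function $G$ is piecewise linear, positively homogeneous and $(1+6\eta)$-Lipschitz. For $x\ge0$,*

$$
-6\eta\|x\|\le G(x)\le\max\Big\{0,\ \max_{v\in S}v^\top x\Big\}.
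\tag{8}
$$

*Proof.* The first two properties are inherited from $N$ and $H_\sigma$.

The parts of $\sigma$ are disjoint, and $K\notin J$. By the Cauchy-Schwarz inequality and (7), the first and third terms of $T_{\sigma,J}$ together have Lipschitz constant at most $(|J|\eta^2+\beta_{|J|}^2)^{1/2}\le1$. The middle term adds at most $6\eta$. In the same way, $V_\sigma$ is 1-Lipschitz.

The lower bound in (8) follows from $G\ge T_{\sigma,\emptyset}$. For the upper bound, note that $V_\sigma(x)\le0$. If $H_\sigma(x)=\eta N(x^{\sigma,K})$, then $T_{\sigma,J}(x)\le0$ by the monotonicity of $N$. Otherwise, $T_{\sigma,J}(x)\le H_\sigma(x)=v^\top x$ for some $v\in S$. □

The next lemma is the only place where the tree structure is used.

**Lemma 4.** *Let $x\ge0$, let $\sigma$ be a leaf, and let $t\in[K-1]$. There is a leaf $\sigma'$ that first differs from $\sigma$ in position $t$ and satisfies*

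$$
\sum_{s=1}^KN(x^{\sigma',s})\le\sum_{s<t}N(x^{\sigma,s})+N\Big(\sum_{s>t}x^{\sigma,s}\Big)+4N(x^{\sigma,t}).
\tag{9}
$$

*Proof.* Follow $\sigma$ for $t-1$ steps and take the other branch at step $t$. At each later step, enter a child on whose subtree $x$ has the smaller Euclidean norm. Let $\sigma'$ be the leaf that is reached.

Parts $1,\dots,t-1$ of $\sigma'$ and $\sigma$ coincide, and part $t$ of $\sigma'$ is the union of parts $t+1,\dots,K$ of $\sigma$. This accounts for the first two terms on the right-hand side of (9).

For $s>t$, part $s$ of $\sigma'$ lies in the subtree reached after $s-1$ steps. On that subtree, $x$ has norm at most $2^{-(s-1-t)/2}\|x^{\sigma,t}\|$. Therefore

$$
\sum_{s>t}N(x^{\sigma',s})\le(2+\sqrt2)\|x^{\sigma,t}\|\le\frac{2+\sqrt2}{1-\eta}N(x^{\sigma,t})\le4N(x^{\sigma,t}).\qquad\square
$$

**Proposition 2.** *Suppose that $\Phi$ is satisfiable, and let $x\ge0$. There is a vector $w$ such that*

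*(i) $\|w\|\le1$, and $w\le v$ componentwise for some $v\in S$;*

*(ii) $|w^\top x-G(x)|\le6\eta\|x\|$;*

*(iii) $x+\lambda w\ge0$ and $G(x+\lambda w)\ge G(x)+(1-9\eta)\lambda$ for all sufficiently small $\lambda>0$.*

*Proof.* We first show that one of the following statements holds at $x$.

(a) Some $V_\sigma$ is active, and $x^{\sigma,t}\ne0$ for all $t\in[K]$.

(b) Some $T_{\sigma,J}$ is active, $x^{\sigma,t}\ne0$ for all $t\in J$, and $H_\sigma(x)=v^\top x$ for some $v\in S_\sigma$.

*Case 1: some $T_{\sigma,J}$ is active, and $H_\sigma(x)=v^\top x$ with $v\in S_\sigma$.* Delete from $J$ all indices $t$ with $x^{\sigma,t}=0$. The first two terms of $T_{\sigma,J}(x)$ do not change, and the third does not decrease. The new function is therefore active as well, and (b) holds.

*Case 2: some $V_\sigma$ is active.* If $x$ is non-zero on every part of $\sigma$, then (a) holds. Suppose instead that $x^{\sigma,t}=0$ for some $t$. If $t<K$, take $\sigma'$ from Lemma 4. By (9) and subadditivity, $V_{\sigma'}(x)\ge V_\sigma(x)$, so $V_{\sigma'}$ is active. Moreover, $x^{\sigma',K}=0$, because the coordinates of $\sigma'$ lie in part $t$ of $\sigma$.

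We may thus assume that $x^{\sigma,K}=0$. Let $J:=\{t\mid x^{\sigma,t}\ne0\}\subseteq[K-1]$. Then $T_{\sigma,J}(x)=V_\sigma(x)$. Since $\Phi$ is satisfiable, there is some $v\in S_\sigma$, and $H_\sigma(x)=0=v^\top x$. Hence (b) holds.

*Case 3: some $T_{\sigma,J}$ is active, and $H_\sigma(x)=\eta N(x^{\sigma,K})$.* Put $\rho:=\sum_{s\in[K]\setminus J}x^{\sigma,s}$. Since $x^{\sigma,K}\le\rho$ and $\beta_{|J|}\le1$,

$$
T_{\sigma,J}(x)\le-\eta\Big(\sum_{s\in J}N(x^{\sigma,s})+5N(\rho)\Big).
\tag{10}
$$

Let $t$ be the least element of $[K]\setminus J$. If $t=K$, the right-hand side of (10) is at most $V_\sigma(x)$. If $t<K$, take $\sigma'$ from Lemma 4. Subadditivity and monotonicity give

$$
N\Big(\sum_{s>t}x^{\sigma,s}\Big)\le\sum_{s\in J,\,s>t}N(x^{\sigma,s})+N(\rho),\qquad N(x^{\sigma,t})\le N(\rho).
$$

All indices $s<t$ belong to $J$, so (9) shows that the right-hand side of (10) is at most $V_{\sigma'}(x)$. In either event, Case 2 applies.

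The three cases are exhaustive, so (a) or (b) holds. In situation (a), set $J:=[K]$ and choose any $v\in S_\sigma$. In both situations, put $\beta:=\beta_{|J|}$, $\rho:=\sum_{t\in[K]\setminus J}x^{\sigma,t}$, and

$$
w:=\beta v-\eta\sum_{t\in J}\frac{x^{\sigma,t}}{\|x^{\sigma,t}\|}.
$$

In situation (a), we have $\beta=0$ and $\rho=0$. The non-zero summands of $w$ have disjoint supports, so $\|w\|^2=|J|\eta^2+\beta^2\le1$. Also $w\le\beta v\le v$. This proves (i).

Next,

$$
w^\top x-G(x)=6\eta N(\rho)-\eta\sum_{t\in J}\big(\|x^{\sigma,t}\|-N(x^{\sigma,t})\big).
$$

The first term lies in $[0,6\eta\|x\|]$. The subtracted term is non-negative and at most $\eta^2\sum_{t\in J}\|x^{\sigma,t}\|\le\eta^2\sqrt K\|x\|=\eta\|x\|$. This proves (ii).

Finally, the move from $x$ to $x+\lambda w$ adds $\lambda\beta v$ to $\rho$. It multiplies each $x^{\sigma,t}$ with $t\in J$ by $1-\lambda\eta/\|x^{\sigma,t}\|$, which is positive for small $\lambda$. Hence $x+\lambda w\ge0$. For $t\in J$, the value $N(x^{\sigma,t})$ decreases by at least $\lambda\eta(1-\eta)$. The value $N(\rho)$ increases by at most $\lambda\beta$. In situation (b), $H_\sigma$ increases by at least $\lambda\beta$. By (7), the active function therefore increases by at least

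$$
\lambda\big((1-\eta)|J|\eta^2+\beta^2-6\eta\beta\big)\ge\lambda\big((1-\eta)(1-2\eta)-6\eta\big)\ge\lambda(1-9\eta).
$$

This proves (iii). □

For the third step, the direction $w$ must be adjusted so that it is feasible for $\mathcal X$. We are guided by the identity $\|x-v\|^2=1+\|x\|^2-2v^\top x$, valid for $v\in S$. Define

$$
Q_0(x):=1+\|x\|^2-2G(x),\qquad Q(x):=1+\Pi(x)-2G(x).
$$

By (8), $-6\eta\le G(x)\le\|x\|$ on $\mathcal X$. Together with Lemma 2, this yields

$$
0\le Q_0(x)\le Q(x)\le Q_0(x)+\eta<3\qquad\text{for }x\in\mathcal X .
\tag{11}
$$

The objective will be a piecewise linear substitute for $-\sqrt Q$. For $i=0,\dots,3p-1$, fix a rational number $c_i$ with

$$
\frac1{2\sqrt{(i+18)\eta}}\le c_i\le\frac1{2\sqrt{(i+17)\eta}} .
$$

Let $\varphi:[0,3]\to\mathbb R$ be continuous, with $\varphi(0)=0$ and slope $c_i$ on $[i\eta,(i+1)\eta]$. The slopes are non-increasing, so $\varphi$ is a minimum of $3p$ rational affine functions. Each one-sided slope $\varphi'(s)$ satisfies

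$$
\frac1{2\sqrt{s+18\eta}}\le\varphi'(s)\le\frac1{2\sqrt{s+16\eta}} .
\tag{12}
$$

We set

$$
z(x):=-\varphi(Q(x)),\qquad x\in\mathcal X .
\tag{13}
$$

**Proposition 3.** *Whether or not $\Phi$ is satisfiable, the function (13) is 1-Lipschitz on $\mathcal X$.*

*Proof.* The function $z$ is piecewise linear, and $\mathcal X$ is convex and full-dimensional. It is thus enough to bound $\|\nabla z(x)\|$ at the interior points near which $G$, $\Pi$ and $z$ are all affine, since these points are dense.

At such a point, homogeneity gives $\nabla G(x)^\top x=G(x)$. By Lemma 3, (11) and $\eta\le1/140$,

$$
\|x-\nabla G(x)\|^2\le\|x\|^2-2G(x)+(1+6\eta)^2\le Q(x)+13\eta\le4 .
$$

Lemma 2 gives $\|\nabla\Pi(x)-2x\|\le\eta$. Hence

$$
\|\nabla Q(x)\|\le2\sqrt{Q(x)+13\eta}+\eta\le2\sqrt{Q(x)+16\eta},
$$

where the last inequality follows by squaring. The upper bound in (12) now gives $\|\nabla z(x)\|\le1$. □

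**Proposition 4.** *Suppose that $\Phi$ is satisfiable. If $x\in\mathcal X$ is $(1-\varepsilon)$-locally optimal for (13), then $\|x-v\|\le\varepsilon/2$ for some $v\in S$.*

*Proof.* Take $w$ from Proposition 2, let $\bar v\in S$ satisfy $w\le\bar v$, and put $u:=w-x$. For small $\lambda>0$,

$$
0\le(1-\lambda)\Big(x+\frac{\lambda}{1-\lambda}w\Big)=x+\lambda u\le(1-\lambda)x+\lambda\bar v .
$$

The vector on the right belongs to $\mathcal X$. By (3), so does every non-negative vector below it. Thus $u$ is a feasible direction.

The same expression for $x+\lambda u$, together with homogeneity and Proposition 2(iii), gives

$$
G(x+\lambda u)\ge(1-\lambda)G(x)+\lambda(1-9\eta).
$$

Hence $G'(x;u)\ge1-9\eta-G(x)$. Using Lemma 2(ii), the bound $\|u\|\le2$, Proposition 2(ii) and (11), we obtain

$$
\begin{aligned}
Q'(x;u)&\le2w^\top x-2\|x\|^2+2\eta-2\big(1-9\eta-G(x)\big)\\
&\le-2Q_0(x)+32\eta\\
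&\le-2\big(Q(x)-17\eta\big).
\end{aligned}
\tag{14}
$$

Parts (i) and (ii) of Proposition 2 also give

$$
\|u\|^2\le1-2w^\top x+\|x\|^2\le Q_0(x)+12\eta\le Q(x)+18\eta .
\tag{15}
$$

Suppose that $Q(x)\ge35\eta/\varepsilon$. Then the right-hand side of (14) is negative, and in particular $u\ne0$. Combining (14) and (15) with the lower bound in (12) yields

$$
\frac{z'(x;u)}{\|u\|}\ge\frac{Q(x)-17\eta}{Q(x)+18\eta}=1-\frac{35\eta}{Q(x)+18\eta}>1-\varepsilon .
$$

This contradicts (1) with $\gamma=1-\varepsilon$. Therefore $Q(x)<35\eta/\varepsilon\le\varepsilon^2/4$.

Since $S$ is non-empty and $x\ge0$, (8) provides some $v\in S$ with $G(x)\le v^\top x$. For this $v$, we have $\|x-v\|^2\le Q_0(x)\le Q(x)<\varepsilon^2/4$. □

We can now complete the reduction.

**Proof of Theorem 1.** By Lemma 2 and Proposition 1, a circuit that agrees with (13) on $\mathcal X$ can be constructed in time polynomial in the size of $\Phi$. Here we use that $K$, and hence the number of functions in the definition of $G$, is a constant.

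Lemma 1 converts this circuit into a BLP with feasible set (3) and objective (13). By Proposition 3, the instance is normalized. It has the structure stated in the theorem, and all its data are integers of absolute value at most $\sqrt q\le n$.

Suppose that we are given a rational $x\in\mathcal X$ within distance $1-\varepsilon$ of a $(1-\varepsilon)$-locally optimal solution. We claim that $\Phi$ is satisfiable if and only if

$$
H_\sigma(x)>\eta N(x^{\sigma,K})\quad\text{for some leaf }\sigma .
\tag{16}
$$

(i) If $\Phi$ is unsatisfiable, then $S=\emptyset$, and (16) fails by (4).

(ii) If $\Phi$ is satisfiable, then Proposition 4 gives a leaf $\sigma$ and a vector $v\in S_\sigma$ with $\|x-v\|\le1-\varepsilon/2$. In particular, $x\ne0$. Moreover,
$$2v^\top x\ge\|x\|^2+1-(1-\varepsilon/2)^2\ge\|x\|^2+\varepsilon^2/4\ge\varepsilon\|x\|.$$
Since $\varepsilon/2>\eta$, we get $H_\sigma(x)\ge v^\top x>\eta\|x\|\ge\eta N(x^{\sigma,K})$, and (16) holds.

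Condition (16) can be checked in polynomial time by evaluating the circuits for $H_\sigma$ and $N$. This decides the satisfiability of $\Phi$. □

**Proof of Corollary 1.** If $\gamma\ge L$, then $x_0$ itself satisfies (1). If $r\ge R$, then $x_0$ is within distance $r$ of a global optimum.

Suppose that $\gamma r\ge\Delta$, so that $\gamma>0$. As in the variational principle of Ekeland [1974], let $\hat x$ maximize $z(x)-\gamma\|x-x_0\|$ over $\mathcal X$. By the triangle inequality, $\hat x$ satisfies (1). Also,
$$\gamma\|\hat x-x_0\|\le z(\hat x)-z(x_0)\le\Delta\le\gamma r .$$
This proves (i).

In the remaining case, $\gamma<L$, $r<R$ and $\gamma r<\Delta$. Choose rational numbers $L'\in(\gamma,L]$ and $R'\in(r,R]$ with $L'R'\le\Delta$. Then choose $\varepsilon\in(0,1)$ with $\gamma\le(1-\varepsilon)L'$ and $r\le(1-\varepsilon)R'$.

Rescale a normalized instance so that its feasible set is $R'\mathcal X$ and its objective is $L'R'z(x/R')$, and let $x_0:=0$. The new objective is $L'$-Lipschitz, so its maximum exceeds its value at $x_0$ by at most $L'R'\le\Delta$. The new instance thus belongs to the stated class. Any correct answer for it, divided by $R'$, solves the problem in Theorem 1. This proves (ii). □

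## 4 Concluding remarks

Theorem 1 shows that the difficulty of local optimization in BLPs persists under any constant tolerance below the Lipschitz constant. It also persists under large perturbations of the leader's costs. If $a$ is changed by a vector of norm at most $\gamma$, then every local optimum of the new problem is $\gamma$-locally optimal for the original one. On normalized instances, it is therefore NP-hard to get within distance $1-\varepsilon$ of a local optimum even if the algorithm may first change $a$ by any vector of norm at most $1-\varepsilon$.

Unless P = NP, the number of leader's variables cannot be fixed in Theorem 1. Indeed, let $n_1$, $L$, $R$ and $\gamma,r>0$ be constants. Evaluating $z$ on a $(\gamma r/L)$-net of $\mathcal X$ produces, in polynomial time, a point whose value is within $\gamma r$ of the optimum. By the argument for Corollary 1(i), this point is within distance $r$ of a $\gamma$-locally optimal solution.

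Our results concern the rate of improvement in (1), and they make no claim about the weaker Clarke and Goldstein notions of stationarity. Two questions remain. The size of the reduction is exponential in $\varepsilon^{-6}$, and we do not know whether Theorem 1 holds when $\varepsilon$ is an inverse polynomial in the number of variables. Also, our instances are not of min-max type, and the threshold for $\gamma$ in that class may be smaller.
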